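# Universal Minimax Denoising Under Channel Uncertainty Without Mixing or Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete signal is observed through a memoryless channel that is only known to belong to a given set. Gemelos, Sigurjónsson and Weissman gave denoisers that asymptotically minimize the worst case loss over all source-channel pairs consistent with the noisy process. Their guarantee requires invertible channels and a known bound on the $\psi$-mixing coefficients of that process. We show that a single denoiser is asymptotically minimax for every stationary ergodic noisy process. The uncertainty set may be any closed set of channels on finite alphabets, and optimality is relative to all denoisers. The result holds for the worst case expected loss with no rank condition, and almost surely for the original conditional criterion when the feasible channels are invertible. The denoiser runs in linear time and reports a bound on its own loss that is valid for every individual clean sequence. For an interval of symmetric channels on any alphabet, under Hamming loss, we prove that minimax equals maximin. The minimax rule is then a discrete universal denoiser (DUDE) with randomized ties, and it can be found by sorting. Finally, we show that neither ergodicity nor closedness can be dropped.

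## I. INTRODUCTION

The DUDE of [13] attains the optimum denoising performance for an unknown stationary source, given a known invertible discrete memoryless channel (DMC). If the channel is only known to lie in an uncertainty set, many source-channel pairs may explain the same noisy process. Gemelos, Sigurjónsson and Weissman [4], [5] proposed to judge a denoiser by its worst loss over these pairs. Their scheme estimates which channels are feasible, that is, able to produce the noisy process, and applies a minimax sliding window rule against them.

The guarantee for this scheme, Theorem 1 of [5] (Theorem 2 of [4]), is as follows. For each sequence $\psi_i\to0$, window lengths can be chosen so that the scheme matches the best sliding window denoiser on every noisy process whose $\psi$-mixing coefficients are bounded by $\{\psi_i\}$. Theorem 1 of [4] needs no mixing, but assumes that every channel in the uncertainty set is feasible. Both results concern invertible channels. Later work on unknown channels has treated other questions. Ahn and Moon [1] evaluate an iterative channel estimator experimentally. Nötzel and Winter [8] use several noisy copies of the signal. Frey, Manton and Zhu [3] approach the Bayes envelope for i.i.d. signals when the noisy law determines the joint law.

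In this paper we remove the mixing assumption, allow singular channels, and compete with all denoisers. We keep the architecture of [4], but do not attempt to approximate the true law of long noisy blocks, which is the step that calls for a mixing rate. We only require that the *empirical* law of the clean sequence, together with the true channel, be retained as a possible explanation of the data. As in the semi-stochastic analysis of [13], this follows from the independence of the noise alone. False explanations are eliminated by the ergodic theorem and compactness, for which no rate is needed. A related one-sided use of block frequencies appears in Ryabko's tests for ergodic processes [10].

Section II fixes notation. Section III defines the criterion, constructs the denoiser, and proves the main result, Theorem 1. Section IV gives a linear time implementation.

Section V treats symmetric channels. In [5] the binary case is reduced to three convex programs, and simulated annealing is proposed for general alphabets. We give an explicit saddle point for every alphabet size. This also corrects the example used in [5] to separate minimax from maximin.

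Section VI shows that the two remaining hypotheses cannot be omitted, and Section VII concludes.

## II. DEFINITIONS AND NOTATION

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\mathcal A$ are finite. The loss $\Lambda:\mathcal X\times\mathcal A\to[0,1]$ is arbitrary; its range is only a normalization. For $s$ in the simplex $\mathcal S(\mathcal A)$ we put $\Lambda(x,s)=\sum_a s[a]\Lambda(x,a)$. Distributions are row vectors, and $\|\cdot\|$ is the $\ell_1$ norm.

A channel is an $|\mathcal X|\times|\mathcal Z|$ stochastic matrix $\Pi$. As in [4], it is *invertible* if it has full row rank. The distance between channels is $d(\Pi,\Pi')=\max_x\|\Pi(x,\cdot)-\Pi'(x,\cdot)\|$. Except in Section VI, the uncertainty set $\mathcal U$ is a nonempty closed set of channels.

An $n$-block denoiser is a map $\hat X^n:\mathcal Z^n\to\mathcal S(\mathcal A)^n$. Its loss, averaged over its randomization, is

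$$L_{\hat X^n}(x^n,z^n)=\frac1n\sum_{i=1}^n\Lambda\big(x_i,\hat X_i(z^n)\big).$$

Let $\mathcal F_k$ be the set of sliding window rules $f:\mathcal Z^{2k+1}\to\mathcal S(\mathcal A)$, and write $m=2k+1$. We regard $\mathcal F_k$ as a subset of $\mathcal F_{k+1}$. Windows of a finite sequence are always read cyclically.

Bold letters denote doubly infinite sequences, and $S$ is the shift. A pair $\kappa=(P_{\mathbf X},\Pi)$ induces a joint law $P_\kappa$ of $(\mathbf X,\mathbf Z)$.

## III. THE MINIMAX CRITERION

For a stationary law $P_{\mathbf Z}$, let $\mathcal K$ be the set of pairs $(P_{\mathbf X},\Pi)$ with $\Pi\in\mathcal U$ and output law $P_{\mathbf Z}$. The input law need not be stationary. We always assume $\mathcal K\ne\emptyset$, and we call a channel *feasible* if it occurs in $\mathcal K$.

Let $\mathcal K_s\subseteq\mathcal K$ consist of the pairs with stationary input. Every feasible channel occurs in $\mathcal K_s$, as one sees by taking a weak limit of averages of shifts of $P_{\mathbf X}$. Output block probabilities are continuous in $(P_{\mathbf X},\Pi)$, so $\mathcal K_s$ is compact in the weak topology.

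We use two measures of worst case performance:

$$\bar L^{(n)}_{\hat X^n}=\sup_{\kappa\in\mathcal K}E_\kappa L_{\hat X^n}(X^n,Z^n),\qquad
\mathcal L^{(n)}_{\hat X^n}=\operatorname*{ess\,sup}_{\kappa\in\mathcal K}E_\kappa\big[L_{\hat X^n}(X^n,Z^n)\mid\mathbf Z\big].$$

The essential supremum is the least random variable that dominates each member of the family almost surely. The second measure is the criterion of [4], [5]. In [5] it is made measurable by restricting to rational crossover probabilities, and we will see that the two definitions agree.

For $f\in\mathcal F_k$ let $R(\kappa,f)=E_\kappa\Lambda(X_0,f(Z_{-k}^k))$. Our benchmark is

$$\mu=\mu(P_{\mathbf Z})=\inf_k\ \inf_{f\in\mathcal F_k}\ \sup_{\kappa\in\mathcal K_s}R(\kappa,f).\tag{1}$$

### A. Construction of the Denoiser

Fix $k$ and a tolerance $\varepsilon\in(0,1]$. Let $\mathcal P_k$ be the set of laws $p$ on $\mathcal X^m$ whose marginals on the first and on the last $m-1$ coordinates coincide. Let $W(p,\Pi)$ be the law of $(X_0,Z_{-k}^k)$ when $X_{-k}^k\sim p$ is sent through $\Pi$. Let $R(p,\Pi,f)$ be the expectation of $\Lambda(X_0,f(Z_{-k}^k))$ under this law.

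Choose a finite set of channels $\mathcal U'$ at Hausdorff distance at most $\varepsilon/m$ from $\mathcal U$. Given $z^n$, let $\hat Q$ be the empirical law of its $n$ windows of length $m$. The set of *plausible* pairs is

$$\hat{\mathcal K}=\big\{(p,\Pi)\in\mathcal P_k\times\mathcal U':\ \|p\,\Pi^{\otimes m}-\hat Q\|\le2\varepsilon\big\}.\tag{2}$$

Define

$$\hat V_n=\min_{f\in\mathcal F_k}\ \max_{(p,\Pi)\in\hat{\mathcal K}}R(p,\Pi,f),\tag{3}$$

and let $\hat f$ be a minimizer. If $\hat{\mathcal K}$ is empty, take $\hat V_n=0$ and any $\hat f$. The denoiser $\hat X^{n,k,\varepsilon}$ outputs $\hat f(z_{i-k}^{i+k})$ at position $i$.

Finally, let $\hat X^n_{univ}=\hat X^{n,k_n,\varepsilon_n}$, where

$$k_n\to\infty,\qquad k_n=o(\log n),\qquad\varepsilon_n=1/\lceil n^\theta\rceil,\qquad0<\theta<1/2.\tag{4}$$

Any such choice will do. In particular, the parameters do not depend on $P_{\mathbf Z}$.

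### B. Performance Guarantees

*Theorem 1:* Let $\mathcal U$ be any closed set of channels. For every stationary ergodic $P_{\mathbf Z}$ with $\mathcal K\neq\emptyset$, the following hold.

(a) Every denoiser, even one designed for $P_{\mathbf Z}$, satisfies $\bar L^{(n)}_{\hat X^n}\ge\mu$ for every $n$, and

$$\lim_{n\to\infty}\bar L^{(n)}_{\hat X^n_{univ}}=\mu.$$

(b) $\hat V_n\to\mu$ almost surely. Under every $\kappa\in\mathcal K$,

$$\limsup_{n\to\infty}L_{\hat X^n_{univ}}(X^n,Z^n)\le\mu\quad\text{a.s.}$$

(c) Suppose that all feasible channels are invertible. Then every sequence of denoisers satisfies $\liminf_n\mathcal L^{(n)}_{\hat X^n}\ge\mu$ almost surely, and

$$\lim_{n\to\infty}\mathcal L^{(n)}_{\hat X^n_{univ}}=\mu=\lim_{k\to\infty}\limsup_{n\to\infty}\min_{f\in\mathcal F_k}\mathcal L^{(n)}_f\quad\text{a.s.}\tag{5}$$

Moreover, $\mathcal L^{(n)}$ is unchanged if the supremum is taken over a countable dense set of feasible channels.

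The right side of (5) is the sliding window minimum loss of [5]. Part (c) therefore gives the conclusion of Theorem 1 of [5] for all stationary ergodic processes at once.

Parts (a) and (b) also apply to a single known singular channel. One example is a channel that switches among finitely many DMCs according to an unknown state sequence, possibly dependent on the source. It suffices to regard the state as part of the input symbol.

The proof rests on a finite-sample guarantee that assumes nothing about the clean signal.

*Theorem 2:* Suppose $n\varepsilon^2\ge8m|\mathcal X||\mathcal Z|^m$. For every $x^n\in\mathcal X^n$ sent through any $\Pi\in\mathcal U$,

$$\Pr\big\{L_{\hat X^{n,k,\varepsilon}}(x^n,Z^n)>\hat V_n+\varepsilon\big\}\le\exp\Big(-\frac{n\varepsilon^2}{8m^2}\Big).$$

**Proof:** Let $p$ be the empirical law of the windows of $x^n$. They are cyclic, so $p\in\mathcal P_k$. Let $\hat W$ be the empirical law of $(x_i,Z_{i-k}^{i+k})$, $1\le i\le n$. The hypothesis implies $m\le n$, and hence $E\hat W=W(p,\Pi)$.

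Each coordinate $\hat W(w)$ is an average of $n$ indicators $I_i$. Indicators of disjoint windows are independent, and each window meets at most $2m-1$ windows. Since $\operatorname{Cov}(I_i,I_j)\le(EI_i+EI_j)/2$, we get $\operatorname{Var}\hat W(w)\le2m\,E\hat W(w)/n$. By the Cauchy–Schwarz inequality,

$$E\|\hat W-W(p,\Pi)\|\le\sqrt{2m|\mathcal X||\mathcal Z|^m/n}\le\varepsilon/2.$$

McDiarmid's inequality [7] states that a function of $n$ independent variables, which changes by at most $b$ when one variable changes, exceeds its mean by $s$ with probability at most $\exp(-2s^2/(nb^2))$. Changing one $Z_i$ moves $\hat W$ by at most $2m/n$. Therefore

$$\|\hat W-W(p,\Pi)\|\le\varepsilon\tag{6}$$

except with probability at most $\exp(-n\varepsilon^2/(8m^2))$.

Assume (6), and take $\Pi'\in\mathcal U'$ with $d(\Pi,\Pi')\le\varepsilon/m$. Replacing $\Pi$ by $\Pi'$ one coordinate at a time gives $\|W(p,\Pi)-W(p,\Pi')\|\le\varepsilon$. Thus $\|\hat W-W(p,\Pi')\|\le2\varepsilon$, and marginalizing shows that $(p,\Pi')\in\hat{\mathcal K}$. The expectations of any $[0,1]$-valued function under these two laws differ by at most $\varepsilon$. Hence

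$$L_{\hat X^{n,k,\varepsilon}}(x^n,Z^n)\le R(p,\Pi',\hat f)+\varepsilon\le\hat V_n+\varepsilon.\qquad\square$$

### C. Proof of Universality

Throughout this subsection $P_{\mathbf Z}$ is stationary and ergodic. We first show that the pairs wrongly retained in (2) cost nothing in the limit.

*Claim 1:* Under (4), $\limsup_n\hat V_n\le\mu$ almost surely.

**Proof:** Fix a realization for which the empirical law of windows of each fixed length converges to the corresponding marginal of $P_{\mathbf Z}$. Almost every realization has this property. Indices with $\hat{\mathcal K}=\emptyset$ have $\hat V_n=0$ and can be ignored.

Fix $j$ and $g\in\mathcal F_j$. For large $n$ we have $g\in\mathcal F_{k_n}$, so some plausible pair satisfies $\hat V_n\le R(p_n,\Pi_n,g)$. Take a subsequence along which $\hat V_n$ tends to its upper limit. By a diagonal argument we may assume that $\Pi_n$ converges along it, and that the marginal of $p_n$ on $\{-l,\dots,l\}$ converges for every $l$.

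The limit $\Pi$ lies in $\mathcal U$ because $\mathcal U$ is closed. The limiting marginals are consistent, so they define a law $P_{\mathbf X}$. This law is stationary because $p_n\in\mathcal P_{k_n}$. Marginalize the inequality in (2) to $\{-l,\dots,l\}$ and let $n\to\infty$. This shows that the output of $\kappa=(P_{\mathbf X},\Pi)$ agrees with $P_{\mathbf Z}$ on every such window, so $\kappa\in\mathcal K_s$.

Since $g$ has a fixed window, $R(p_n,\Pi_n,g)\to R(\kappa,g)$. Thus $\limsup_n\hat V_n\le\sup_{\kappa\in\mathcal K_s}R(\kappa,g)$. Now take the infimum over $g$. $\square$

For the lower bounds we use a least favorable prior. For $\rho\in\mathcal S(\mathcal X)$ let $B(\rho)=\min_a\sum_x\rho[x]\Lambda(x,a)$.

*Claim 2:* There are a probability measure $\nu$ on $\mathcal K_s$ and functions $B_n(\mathbf Z)$ with $EB_n=\mu$ and $B_n\to\mu$ a.s., such that under $P_\nu=\int P_\kappa\,d\nu(\kappa)$ every denoiser satisfies

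$$E_\nu[L_{\hat X^n}\mid\mathbf Z]\ge B_n\quad\text{a.s.}\tag{7}$$

**Proof:** We use Sion's theorem [11] in the following form. If a function is affine and continuous in each of two variables ranging over convex sets, one of them compact, then infimum and supremum may be interchanged.

Apply this to $\int R(\kappa,f)\,d\nu(\kappa)$. Here $\nu$ ranges over the weakly compact set of probability measures on $\mathcal K_s$, and $f$ ranges over $\bigcup_k\mathcal F_k$ with the uniform norm. The infimum over $f$ is upper semicontinuous in $\nu$, so its supremum is attained. We obtain a $\nu$ with

$$\mu=\inf_k\inf_{f\in\mathcal F_k}E_\nu\Lambda(X_0,f(Z_{-k}^k))=\lim_{k\to\infty}E\,B\big(P_\nu(X_0=\cdot\mid Z_{-k}^k)\big)=E\,B(\rho(\mathbf Z)),$$

where $\rho(\mathbf Z)=P_\nu(X_0=\cdot\mid\mathbf Z)$. The last equality follows from martingale convergence.

The law $P_\nu$ is stationary and has noisy marginal $P_{\mathbf Z}$. The posterior of $X_i$ is therefore $\rho(S^i\mathbf Z)$, and (7) holds with $B_n=\frac1n\sum_{i=1}^nB(\rho(S^i\mathbf Z))$. The ergodic theorem gives $B_n\to\mu$. $\square$

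**Proof of Theorem 1:** Write $L_n$ for the loss of $\hat X^n_{univ}$. We use only that $\hat V_n$ is a $[0,1]$-valued function of $Z^n$ with two properties, supplied by Theorem 2 and Claim 1.

- **(P1)** For some $\eta_n\to0$ and some summable sequence $\beta_n$, the event $A_n=\{L_n>\hat V_n+\eta_n\}$ has probability at most $\beta_n$ for every $x^n$ and every $\Pi\in\mathcal U$.
- **(P2)** $\limsup_n\hat V_n\le\mu$ almost surely.

By conditioning on the channel and the clean sequence, the bound in (P1) also holds under every $P_\kappa$ and under $P_\nu$.

(a) Taking expectations in (7) gives the lower bound. For the upper bound,

$$E_\kappa L_n\le E\hat V_n+\eta_n+\beta_n.$$

The right side is the same for all $\kappa\in\mathcal K$. Its upper limit is at most $\mu$ by (P2) and Fatou's lemma applied to $1-\hat V_n$.

(b) The bound on $L_n$ follows from (P1), (P2) and the Borel–Cantelli lemma. Next, under any $P_\kappa$ or under $P_\nu$, the series $\sum_nP(A_n\mid\mathbf Z)$ has finite expectation, so its terms tend to zero almost surely. Under each of these laws, therefore,

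$$E[L_n\mid\mathbf Z]\le\hat V_n+o(1)\quad\text{a.s.}\tag{8}$$

Combining (8) for $P_\nu$ with (7) gives $\liminf_n\hat V_n\ge\mu$.

(c) The point is to make (8) uniform in the channel. A feasible $\Pi$ has the right inverse $\Pi^\dagger=\Pi^T(\Pi\Pi^T)^{-1}$. Its tensor powers then have right inverses too. The input law is thus determined by $\Pi$, and is stationary, so we index pairs by $\Pi$.

Let $q=P(Z_0=\cdot\mid Z_j,\ j\ne0)$, which is determined by $P_{\mathbf Z}$. The channel is memoryless, so $s=P_\Pi(X_0=\cdot\mid Z_j,\ j\ne0)$ satisfies $s\Pi=q$. Hence $s=q\Pi^\dagger$. Since $q[Z_0]>0$ almost surely, Bayes' rule gives

$$\rho_\Pi(\mathbf Z)[x]:=P_\Pi(X_0=x\mid\mathbf Z)=\sum_y\Pi^\dagger(y,x)\,\Pi(x,Z_0)\,\frac{q[y]}{q[Z_0]}.$$

Thus $\rho_\Pi$ is the image of the finite array $\big(\Pi^\dagger(y,x)\Pi(x,z)\big)_{y,x,z}$ under a linear map that does not depend on $\Pi$. The functions $\rho_\Pi$ therefore span a finite-dimensional space. We give this space the norm $\|\rho\|_\infty=\operatorname{ess\,sup}\|\rho(\mathbf Z)\|$. Each $\rho_\Pi$ has norm one, so the family is totally bounded. Also, $\rho_\Pi$ is continuous in $\Pi$, because the array is.

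For any denoiser,

$$E_\Pi[L_{\hat X^n}\mid\mathbf Z]=\frac1n\sum_{i=1}^n\sum_x\rho_\Pi(S^i\mathbf Z)[x]\,\Lambda(x,\hat X_i(Z^n)).\tag{9}$$

Replacing $\Pi$ by $\Pi'$ changes (9) by at most $\|\rho_\Pi-\rho_{\Pi'}\|_\infty$ almost surely. This proves the assertion about dense sets. It also shows that for each $\eta>0$ there are feasible channels $\Pi_1,\dots,\Pi_J$, independent of $n$ and of the denoiser, such that

$$\mathcal L^{(n)}_{\hat X^n}\le\max_{j\le J}E_{\Pi_j}[L_{\hat X^n}\mid\mathbf Z]+\eta\quad\text{a.s.}\tag{10}$$

Now (8), (10) and (P2) give $\limsup_n\mathcal L^{(n)}_{\hat X^n_{univ}}\le\mu$.

For the converse, let $A$ be any event determined by $\mathbf Z$. Then

$$E_\nu[L_{\hat X^n}1_A]=\int E_\kappa[L_{\hat X^n}1_A]\,d\nu(\kappa)\le E[\mathcal L^{(n)}_{\hat X^n}1_A].$$

Hence $\mathcal L^{(n)}_{\hat X^n}\ge E_\nu[L_{\hat X^n}\mid\mathbf Z]\ge B_n$ almost surely, and $B_n\to\mu$.

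It remains to prove the second equality in (5). The loss is Lipschitz in $f$, so the minimum over $\mathcal F_k$ can be computed as an infimum over a countable dense subset. It is therefore at least $B_n$. On the other hand, for a fixed $f$ the ergodic theorem shows that (9) tends to $R(\Pi,f)$, since the cyclic convention affects only $2k$ terms. By (10), $\limsup_n\mathcal L_f^{(n)}\le\sup_\Pi R(\Pi,f)$. Comparing with (1) completes the proof. $\square$

## IV. ALGORITHM

The denoiser makes two passes over the data and solves a linear program in between.

**Algorithm: Minimax Denoiser for a Closed Uncertainty Set**

1. Choose $k,\varepsilon$ as in (4) and list $\mathcal U'$.
2. Count the windows of $z^n$ to obtain $\hat Q$.
3. Discard each $\Pi\in\mathcal U'$ for which no $p$ satisfies (2).
4. Solve the linear program (11) below to obtain $\hat f$ and $\hat V_n$.
5. Apply $\hat f$ to every window.

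For a fixed $\Pi$, introduce one slack variable for each coordinate of the norm in (2). The plausible laws $p$ are then the projection of a polytope $\{y:C_\Pi y\le b_\Pi\}$ with $O(|\mathcal X|^m+|\mathcal Z|^m)$ variables and constraints. Step 3 tests whether this polytope is empty.

Write $R(p,\Pi,f)=c_\Pi(f)\cdot y$, where $c_\Pi$ is linear in $f$. By linear programming duality, (3) is equivalent to

$$\text{minimize }v\quad\text{subject to}\quad f\in\mathcal F_k,\quad\xi_\Pi\ge0,\quad\xi_\Pi C_\Pi=c_\Pi(f),\quad\xi_\Pi\cdot b_\Pi\le v,\tag{11}$$

with one vector $\xi_\Pi$ for each surviving channel.

To bound the complexity, fix the alphabets and a rational loss matrix. Assume that a set of rational channels within Hausdorff distance $\eta$ of $\mathcal U$ can be listed in time polynomial in $1/\eta$. This holds, for example, for any rational polytope of channels.

1) Steps 2 and 5 take $O(n)$ register operations.

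2) The programs in Steps 3 and 4 have size polynomial in $m/\varepsilon$, $|\mathcal X|^m$, $|\mathcal Z|^m$ and $\log n$. Linear programs are solvable in polynomial time [6]. Steps 1, 3 and 4 therefore take time $n^{C\theta+o(1)}$, where $C$ does not depend on $\theta$.

For $\theta<1/C$ the total time is $O(n)$, whatever the number of channel parameters.

## V. SYMMETRIC CHANNELS

In this section all alphabets are $\{1,\dots,M\}$ with $M\ge2$, and $\Lambda$ is the Hamming loss. For $0\le\delta<(M-1)/M$ put

$$u=\frac{\delta}{M-1},\qquad t=1-Mu,\qquad\Pi_\delta=tI+u\mathbf 1,\qquad\Pi_\delta^{-1}=\frac{I-u\mathbf 1}{t},$$

where $\mathbf 1$ is the all-ones matrix. Thus $\delta$ is the error probability, and composing two channels multiplies their values of $t$.

Write a window as $(c,z)$, with context $c$ and middle symbol $z$. For any law $Q$ on windows, we use the functional of [4], [5],

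$$G(Q,\delta,f)=\sum_{c,x,z}\big[Q(c,\cdot)\Pi_\delta^{-1}\big]_x\,\Pi_\delta(x,z)\,\Lambda(x,f(c,z)).$$

If $Q=p\,\Pi_\delta^{\otimes m}$, the bracket is the joint probability of context $c$ and clean symbol $x$. In that case $G(Q,\delta,f)=R(p,\Pi_\delta,f)$. The DUDE with parameter $\delta$ is a minimizer of $G(\hat Q,\delta,\cdot)$.

### A. Minimax $=$ Maximin

For each context with $Q(c)>0$, fix a most probable middle symbol $z^*(c)$. To each $e=(c,z)$ with $z\ne z^*(c)$ attach

$$w_e=Q(c),\qquad q_e=Q(z\mid c),\qquad D_e=Q(z^*(c)\mid c)-q_e\ge0.$$

Let $t_e$ be the larger root of

$$t^2+(Mq_e+D_e-1)\,t-D_e=0.\tag{12}$$

For $t\in(0,1]$ and $\lambda\in[0,1]$, set $\phi_e=1$ if $t_e>t$, $\phi_e=\lambda$ if $t_e=t$, and $\phi_e=0$ otherwise. Let $f_{t,\lambda}$ replace $z$ by $z^*(c)$ with probability $\phi_e$ on window $e$, and keep the observed symbol in all other cases. Put

$$N(t,\lambda)=\sum_e\phi_e\,w_e\Big(1+\frac{D_e}{t^2}\Big).$$

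*Theorem 3 (Minimax $=$ Maximin):* Let $Q$ be any law on windows. Let $\mathcal I\subset[0,(M-1)/M)$ be a compact interval, corresponding to $t\in[t_1,t_2]$. There exist $t^\circ\in[t_1,t_2]$ and $\lambda\in[0,1]$ such that $N=N(t^\circ,\lambda)$ satisfies one of

$$N=M-1;\qquad t^\circ=t_2\text{ and }N\ge M-1;\qquad t^\circ=t_1\text{ and }N\le M-1.\tag{13}$$

For any such pair, $f^\circ=f_{t^\circ,\lambda}$ and the corresponding $\delta^\circ$ form a saddle point:

$$G(Q,\delta,f^\circ)\le G(Q,\delta^\circ,f^\circ)\le G(Q,\delta^\circ,f)\qquad\text{for all }\delta\in\mathcal I,\ f\in\mathcal F_k.\tag{14}$$

**Proof:** Fix a context, and write $q_x=Q(x\mid c)$ and $z^*=z^*(c)$. To minimize $G$ upon seeing $z$, one should output an $x$ that maximizes

$$\pi(x,z)=(q_x-u)\,\Pi_\delta(x,z)/t.$$

Among $x\ne z$, this quantity is nondecreasing in $q_x$. Also $q_{z^*}\ge1/M>u$ and $\Pi_\delta(z,z)=t+u>u$. Hence it is optimal to keep $z$ when $z=z^*$. Otherwise one of $z$ and $z^*$ is optimal, and the gain from replacing $z$ by $z^*$ is

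$$h_e(t)=\pi(z^*,z)-\pi(z,z)=\frac{1-t}{M}\Big(1+\frac{D_e}{t}\Big)-q_e.$$

The function $h_e$ is convex on $t>0$, with $h_e'(t)=-(1+D_e/t^2)/M$. The left side of (12) equals $-Mt\,h_e(t)$, and its smaller root is nonpositive. So $h_e(t)$ has the sign of $t_e-t$. It follows that $f_{t,\lambda}$ minimizes $G$ at parameter $t$, which is the second inequality in (14).

The rule that always keeps $z$ has $G=\delta$. A rule with fixed replacement probabilities $\phi_e$ therefore has

$$G=\frac{(M-1)(1-t)}{M}-\sum_e\phi_e w_eh_e(t).\tag{15}$$

This is concave in $t$. For $f^\circ$, its derivative at $t^\circ$ is $(N-(M-1))/M$. Condition (13) thus says that $t^\circ$ maximizes (15) on $[t_1,t_2]$, which is the first inequality in (14).

For existence, let $t^\circ$ maximize the continuous function

$$\Phi(t)=\frac{(M-1)(1-t)}{M}-\sum_ew_e\max\{h_e(t),0\}$$

on $[t_1,t_2]$. Its left derivative is $(N(t,1)-(M-1))/M$, and its right derivative is $(N(t,0)-(M-1))/M$. If $t^\circ$ is interior, then $N(t^\circ,0)\le M-1\le N(t^\circ,1)$, and some $\lambda$ gives equality. If $t^\circ=t_2>t_1$, take $\lambda=1$. If $t^\circ=t_1<t_2$, take $\lambda=0$. If $t_1=t_2$, any $\lambda$ satisfies (13). $\square$

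The minimax rule is thus a DUDE for the least denoisable channel, with a single probability $\lambda$ used to break ties. For Gaussian noise and squared error, a related min-max construction appears in [12].

To solve (13), sort the $t_e$ and form partial sums of $w_e$ and $w_eD_e$. Between consecutive thresholds, the equation $N=M-1$ is linear in $t^{-2}$. At a threshold it is linear in $\lambda$. The exact solution takes $O(M^m\log M^m)$ arithmetic operations and square roots. This compares with roughly $O(M^{3m})$ for the optimization step in [5].

*Example 1:* Let $M=2$ and $\alpha=P(Z_0=1)\le1/2$. Consider the rule that tosses a fair coin to choose between $Z_0$ and $0$. Under any feasible channel its loss is

$$\frac12\Big(\delta+\frac{\alpha-\delta}{t}\Big)=\frac12-\frac t4-\frac{1-2\alpha}{4t}\le\frac{1-\sqrt{1-2\alpha}}{2}.\tag{16}$$

Theorem 2 of [5] asserts that minimax can exceed maximin on the grid $\{0,0.01,\dots,0.49\}$. Its proof uses a Bernoulli$(0.18)$ noisy process. For this process the bound (16) is $0.1$, and the Bayes loss at the grid point $\delta=0.1$ is also $0.1$. That process therefore has no gap.

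The assertion itself survives with $\alpha=0.19$. The tie now occurs at $\delta=(1-\sqrt{0.62})/2<0.11$, which is off the grid. Each feasible grid channel has a unique Bayes rule, either "keep $Z_0$" or "output 0", and both rules have worst case loss $0.19$. By (16) neither is minimax, so there is no saddle point. Theorem 3 shows that such a gap is caused entirely by the holes in the uncertainty set.

### B. An Explicit Universal Scheme

Let $\mathcal U=\{\Pi_\delta:0\le\delta\le U\}$ with $U<(M-1)/M$. By compactness of $\mathcal K_s$ and composition of channels, the feasible parameters form an interval $[0,\Delta]$. Put $\gamma=2/t(U)$. This bounds the absolute row sums of $\Pi_\delta^{-1}$ for $\delta\le U$.

Say that $\delta$ *passes* if the negative entries of $\hat Q(\Pi_\delta^{-1})^{\otimes m}$ have total magnitude at most $\gamma^m\varepsilon$. Decreasing $\delta$ multiplies this vector by a stochastic matrix, which cannot increase its negative mass. The passing parameters in $[0,U]$ therefore form an interval $[0,\delta']$.

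The explicit scheme uses the parameters (4). It first finds, by bisection, a number $\hat\Delta_n\le U$ with $\delta'\le\hat\Delta_n\le\delta'+\varepsilon$. It then applies the rule $f^\circ$ of Theorem 3 for $\hat Q$ and $[0,\hat\Delta_n]$. Let $\hat V_n$ be the saddle value, clipped to $[0,1]$. For fixed $M$, the work between the two passes is $O(mM^m\log(1/\varepsilon))=n^{o(1)}$.

*Theorem 4:* The explicit scheme satisfies all the conclusions of Theorem 1. In addition, $\hat\Delta_n\to\Delta$ almost surely for every stationary ergodic $P_{\mathbf Z}$.

**Proof:** We verify (P1) and (P2). Clipping preserves both, so we argue with the unclipped value.

Let $\delta$ be the true parameter and assume (6). Then $\|\hat Q-p\,\Pi_\delta^{\otimes m}\|\le\varepsilon$, so $\|\hat Q(\Pi_\delta^{-1})^{\otimes m}-p\|\le\gamma^m\varepsilon$. Thus $\delta$ passes, and $\delta\le\hat\Delta_n$. Since $G$ is $\gamma$-Lipschitz in $Q$,

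$$L_n\le R(p,\Pi_\delta,f^\circ)+\varepsilon\le G(\hat Q,\delta,f^\circ)+(\gamma+1)\varepsilon\le\hat V_n+(\gamma+1)\varepsilon.$$

This is (P1).

Apply the same argument to the consistent pair with parameter $\Delta$. By the Borel–Cantelli lemma, $\hat\Delta_n\ge\Delta$ for all large $n$, almost surely. This event depends only on $\mathbf Z$.

Conversely, fix a realization as in Claim 1 and suppose that $\limsup_n\hat\Delta_n>\delta>\Delta$. Then $\delta$ passes infinitely often. Marginalization does not increase negative mass. It also commutes with applying $\Pi_\delta^{-1}$ to each coordinate, because the rows of $\Pi_\delta^{-1}$ sum to one. By (4), $\gamma^{m}\varepsilon\to0$, and so $P_{Z^l}(\Pi_\delta^{-1})^{\otimes l}\ge0$ for every $l$. These vectors are the marginals of a stationary input law, so $\delta$ is feasible. This contradiction proves that $\hat\Delta_n\to\Delta$.

Finally, fix $g\in\mathcal F_j$. The quantity $G(\hat Q,\delta,g)$ depends on $\hat Q$ only through its central $(2j+1)$-marginal, and is jointly continuous in that marginal and $\delta$. Hence

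$$\limsup_n\hat V_n\le\lim_n\max_{\delta\le\hat\Delta_n}G(\hat Q,\delta,g)=\max_{\kappa\in\mathcal K_s}R(\kappa,g).$$

Taking the infimum over $g$ gives (P2). $\square$

## VI. NECESSITY OF ERGODICITY AND CLOSEDNESS

Both hypotheses of Theorem 1 are needed already for binary symmetric channels (BSCs) and Hamming loss. The second part below uses a category argument, in the spirit of the topological approach to testing of Dembo and Peres [2].

*Theorem 5:* In each of the following cases, no sequence of denoisers satisfies $\bar L^{(n)}_{\hat X^n}\to\mu(P_{\mathbf Z})$ for all $P_{\mathbf Z}$ in the stated class.

(a) The crossover probability lies in $[0,1/4]$, and $P_{\mathbf Z}$ is any stationary law.

(b) The crossover probability lies in $\{0\}\cup(0.18,1/4]$, and $P_{\mathbf Z}$ is any stationary ergodic law.

**Proof:** Suppose such a sequence exists. Let $r_n(P_{\mathbf Z})$ be the expected fraction of observed symbols that it changes. We use two observations.

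- If only $\delta=0$ is feasible, then $\mu=0$ and $\bar L^{(n)}=r_n$. Hence $r_n\to0$.
- If some $\delta\ge0.18$ is feasible, then $\bar L^{(n)}\ge0.18-r_n$ by the triangle inequality. If also $P(Z_0=1)\le0.19$, then $\mu<0.11$ by (16). Hence $\liminf_nr_n\ge0.07$.

Write $P*\eta$ for the output law of a BSC$(\eta)$ with input law $P$. For $0<\eta\le1/2$ this law has no atoms. It is ergodic whenever $P$ is, being a factor of the product of $P$ with an i.i.d. process.

(a) Let $P_1$ be the Bernoulli$(0.18)$ law, and let $P$ be the equal mixture of $P_1$ and the point mass at the zero sequence. Since $P$ has an atom, only $\delta=0$ is feasible for it. Thus $r_n(P_1)\le2r_n(P)\to0$. But $\delta=0.18$ is feasible for $P_1$, which contradicts the second observation.

(b) Parthasarathy [9] showed that, in the compact space of stationary binary laws, the ergodic laws form a dense $G_\delta$ and the laws carried by single periodic orbits are dense. Let $O$ be the nonempty open set $\{P:P(X_0=1)<0.01\}$. Put $g_n(P)=r_n(P*0.18)$, which is continuous in $P$.

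Laws of the form $P'*\eta$, with $P'$ ergodic and $0<\eta<0.01$, are dense in $O$. For such a law $P\in O$, the crossover probability $0.18+0.64\eta$ is feasible for $P*0.18$. The second observation gives $\liminf_ng_n(P)\ge0.07$. Hence

$$H=\{P\in O:\ g_n(P)>0.05\text{ for infinitely many }n\}$$

is a dense $G_\delta$ in $O$.

For each $j\ge2$, the set $\{P'*\eta:\ P'\text{ stationary},\ 1/j\le\eta\le1/2\}$ is compact and contains no periodic law. It is therefore nowhere dense. By Baire's theorem, some ergodic $P\in H$ lies in none of these sets.

If a crossover probability in $(0.18,1/4]$ were feasible for $P*0.18$, invertibility of the BSC$(0.18)$ would give $P=P'*\eta$ with $P'$ stationary and $0<\eta<1/2$. So only $\delta=0$ is feasible, and $g_n(P)\to0$. This contradicts $P\in H$. $\square$

## VII. CONCLUSIONS

Universal minimax denoising is possible for every closed set of DMCs and every stationary ergodic noisy process, and neither condition can be dropped. No mixing information is needed, and the benchmark is the best worst case performance of any denoiser. Invertibility is used only for the conditional criterion, which [4], [5] consider only for invertible channels. For intervals of symmetric channels under Hamming loss, the minimax rule is an explicit DUDE with randomized ties, for every alphabet size. Theorem 2 bounds the loss by the observable $\hat V_n$ at finite $n$, but we claim no rate for the convergence of $\hat V_n$ to $\mu$.

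## REFERENCES

[1] H. Ahn and T. Moon, "Iterative channel estimation for discrete denoising under channel uncertainty," *Proc. UAI*, PMLR 124, pp. 91–100, 2020.

[2] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, pp. 106–117, 1994.

[3] M. Frey, J. H. Manton, and J. Zhu, "Universal denoising without channel knowledge," arXiv:2607.28948, 2026.

[4] G. M. Gemelos, S. Sigurjónsson, and T. Weissman, "Universal minimax discrete denoising under channel uncertainty," *IEEE Trans. Inform. Theory*, vol. 52, 2006; arXiv:cs/0504060.

[5] G. M. Gemelos, S. Sigurjónsson, and T. Weissman, "Algorithms for discrete denoising under channel uncertainty," arXiv:cs/0508060, 2005.

[6] L. G. Khachiyan, "A polynomial algorithm in linear programming," *Soviet Math. Dokl.*, vol. 20, pp. 191–194, 1979.

[7] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989, pp. 148–188.

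[8] J. Nötzel and A. Winter, "Information theoretic principles of universal discrete denoising," arXiv:1705.08394, 2017.

[9] K. R. Parthasarathy, "On the category of ergodic measures," *Illinois J. Math.*, vol. 5, pp. 648–656, 1961.

[10] D. Ryabko, "A criterion for hypothesis testing for stationary processes," arXiv:0905.4937, 2009.

[11] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

[12] J. Tachella, M. Davies, and L. Jacques, "UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate," arXiv:2409.01985, 2024.

[13] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inform. Theory*, vol. 51, pp. 5–28, 2005.
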